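# Robustly Complete Abstractions for Control Synthesis of Stochastic Systems: Sharp Perturbation Classes and Sampled Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-state model of a stochastic control system is robustly complete if it abstracts the system under perturbations of size $\vartheta_1$ and is abstracted by the system under perturbations of size $\vartheta_2>\vartheta_1$. Consider $X_{t+1}=f(X_t,u_t)+b(X_t)w_t$ with Lipschitz coefficients and Gaussian noise, on a compact, connected, rectangularly labelled working space in $\mathbb R^n$. Meng and Liu obtained robust completeness with point-mass perturbations at the first level and the much larger class of $\mathcal L^1$ perturbations at the second. We use one class at both levels. For every Orlicz norm, we determine exactly which $b$ admit robustly complete abstractions for all drifts, labellings and levels. For $\mathcal L^p$ ($p<\infty$) and sub-Gaussian perturbations, every $b$ does. For bounded perturbations, the condition is that $b$ have constant rank. For perturbations independent of the noise, it is that $bb^T$ be constant. When perturbations may depend on the noise, our abstractions are finite stochastic games. We also treat stochastic differential equations with bounded Lipschitz coefficients and labels read at sampling instants. Under uniform ellipticity, bounded drift perturbations suffice at both levels, even if the covariance varies. In each case named above, $O((\vartheta_2-\vartheta_1)^{-n})$ states suffice, and this order is optimal in the worst case.

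## I. INTRODUCTION

Abstraction-based synthesis replaces a continuous-state system by a finite-state model and solves a temporal logic problem on that model. Soundness makes a positive answer trustworthy. A negative answer is informative only if the spurious behavior of the model can be accounted for. Robust completeness does this by realizing every spurious transition as a slightly stronger perturbation of the original system.

The strength of this guarantee depends on the perturbations used. An $\mathcal L^1$ perturbation of any positive size can eject the state from a bounded working space with a fixed probability at every step. No controller achieves invariance against it, so completeness relative to this class says nothing about invariance. We therefore ask how far the class can be narrowed.

### A. Related Work

Liu [3] proved robust completeness for non-stochastic discrete-time systems, with bounded perturbations at both levels, and later considered continuous time [4]. Sound stochastic abstractions include interval models [5], [6], finite parity games [7], and models with optimal-transport ambiguity sets [8].

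Meng and Liu introduced robust completeness for stochastic verification [2] and synthesis [1]. The main theorem of [1] places a finite-state abstraction between point-mass perturbations of size $\vartheta_1$ and $\mathcal L^1$ perturbations of size $\vartheta_2$. Its proof treats the latter as a Wasserstein ball, so they may depend on the noise. In [2] it is observed that point masses are not sufficient in general. The continuous-time problem is left open in [1].

Gracia and Lahijanian [9] prove that set-valued abstractions become optimal under refinement, for finite horizons, compactly supported noise and bounded transition densities. Unknown systems are treated in [10]. For stochastic differential equations, approximately bisimilar models exist under incremental stability [11], and complete certificates are developed in [12]. These works do not address exact inclusions between two perturbation levels.

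Our continuous-time argument is related to the couplings behind Harnack inequalities. Coupling by parallel displacement [13] uses a curvature bound, which Lipschitz coefficients do not provide. Wang's coupling [14] allows Lipschitz multiplicative noise but uses an unbounded drift. We adapt the latter for $\mathcal L^p$ perturbations. For bounded perturbations we use a gradient estimate and convex separation.

### B. Contributions

- We characterize robust completeness in discrete time for every Orlicz norm, both with and without dependence between perturbation and noise (Theorem 4.3). Under the regularity assumptions of [1], the $\mathcal L^1$ norm can be replaced by the sub-Gaussian norm, at both levels.
- For noise-dependent perturbations our abstractions are finite games, whereas [1] leaves the sets of transition measures undiscretized.
- For sampled diffusions with bounded Lipschitz coefficients, we prove robust completeness under $\mathcal L^p$ drift perturbations, $p<\infty$. Under uniform ellipticity we prove it for bounded drift perturbations, and we also compare with all continuous-time controllers (Theorem 5.4).
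- We prove matching worst-case lower bounds for all our bounds on the number of states (Proposition 6.1).

Section II defines the models, and Section III relates abstractions to satisfaction probabilities. Sections IV and V treat discrete and continuous time. Section VI discusses size, and Section VII concludes.

### C. Conventions for Notation

We write $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$ for the maximum, $\ell^1$ and Euclidean norms. On matrices, $\|\cdot\|$ is the operator norm. We set $\Sigma=bb^T$, $\varepsilon=\vartheta_2-\vartheta_1$ and $\mu(g)=\int g\,d\mu$. A *box* is a product of bounded nondegenerate intervals, which need not be closed. Constants $c,C$ and those in $O(\cdot)$ may depend on the system, the perturbation norm and an upper bound for $\vartheta_2$. Probability spaces are enlarged whenever extra randomization is needed.

## II. PRELIMINARIES

### A. Controlled Markov Systems

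The working space $\mathcal W\subset\mathbb R^n$ is a compact, connected, finite disjoint union of boxes. Connectedness is used only for necessity statements. The complement $\Delta=\mathbb R^n\setminus\mathcal W$ is absorbing and has its own label. The labelling is *rectangular*: it is constant on each box of some finite partition of $\mathcal W$. The input set $\mathcal U\subset\mathbb R^m$ is compact.

A controlled Markov system $\mathbb{XU}$ assigns to each $(x,u)\in\mathcal W\times\mathcal U$ a nonempty set $\mathbb T(x,u)$ of probability measures on $\mathbb R^n$. At each step the controller chooses $u_t$, and the environment then chooses the law of $X_{t+1}$ from $\mathbb T(X_t,u_t)$. Strategies are universally measurable, and may be randomized and history dependent. For an $\omega$-regular specification $\Psi$, put
$$V(x,\Psi)=\sup_{\text{controller}}\ \inf_{\text{environment}}\ \mathbf P^x[X\vDash\Psi].$$

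### B. The Concrete Systems

Let $\psi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\psi(0)=0$, normalized so that $\psi(t)\le1$ exactly when $t\le1$. Its Orlicz norm is
$$\|D\|_\psi=\inf\{r>0:\mathbf E\,\psi(|D|/r)\le1\}.$$
We have $\mathbf E|D|\le\|D\|_\psi\le\operatorname{ess\,sup}|D|$. For $r>0$, the bound $\|D\|_\psi\le r$ is equivalent to $\mathbf E\psi(|D|/r)\le1$.

Let $f:\mathcal W\times\mathcal U\to\mathbb R^n$ and $b:\mathcal W\to\mathbb R^{n\times k}$ be Lipschitz, and let $w$ be standard Gaussian in $\mathbb R^k$. In the system $\mathbb{XU}_\vartheta$, the set $\mathbb T_\vartheta(x,u)$ consists of the laws of
$$f(x,u)+b(x)w+D,\qquad\|D\|_\psi\le\vartheta.\tag{1}$$
In the *dependent class*, $D$ may be coupled with $w$ in any way. The set then depends only on the law of $f(x,u)+b(x)w$. In the *independent class*, $D$ is independent of $w$. Both classes contain the point masses of size at most $\vartheta$.

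The admissible laws of $(w,D)$ form a closed convex set. Hence $\mathbb T_\vartheta(x,u)$ is convex and $\mathbb T_\vartheta$ has an analytic graph. We write $V_\vartheta$ for the value.

Every $\psi$ has exactly one of three types.

- **Type I:** $\|w\|_\psi<\infty$. This includes $t^p$ for $1\le p<\infty$ and the sub-Gaussian function $(e^{t^2}-1)/(e-1)$.
- **Type II:** $\psi$ is finite and $\|w\|_\psi=\infty$. An example is $(e^{t^3}-1)/(e-1)$.
- **Type III:** $t_0:=\sup\{t:\psi(t)<\infty\}$ is finite. Then $|D|\le t_0\|D\|_\psi$ almost surely. This includes the $\mathcal L^\infty$ norm.

### C. Robust Abstractions

A *grid* of mesh $\eta$ is a finite partition $\mathcal Q$ of $\mathbb R^n$ into $\Delta$ and boxes of diameter at most $\eta$ on which the labelling is constant. There are such grids with $O(\eta^{-n})$ cells. Let $\alpha(x)$ be the cell containing $x$. Let $K(x,u)$, or $K_\vartheta(x,u)$, be the set of images under $\alpha$ of the measures in $\mathbb T(x,u)$.

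**Definition 2.1.** A *finite-state abstraction* $\mathbb A$ consists of a grid, a finite action set $Act$, and a nonempty convex set $\Theta(q,a)$ of probability vectors on $\mathcal Q$ for each $q\ne\Delta$ and $a\in Act$. It is *finite* if all these sets are polytopes. It is *stopping* if all their elements give $\Delta$ mass at least some $p_0>0$. Its value $V_{\mathbb A}$ is defined as above.

For $Act\subseteq\mathcal U$, we write

- $\mathbb{XU}\preceq\mathbb A$ if $K(x,a)\subseteq\Theta(\alpha(x),a)$ for all $x\in\mathcal W$ and $a\in Act$;
- $\mathbb A\preceq\mathbb{XU}$ if some Borel map $u\mapsto a(u)$ satisfies $\Theta(\alpha(x),a(u))\subseteq K(x,u)$ for all $x\in\mathcal W$ and $u\in\mathcal U$.

These relations imply those of [1]. The abstraction is *robustly complete* if
$$\mathbb{XU}_{\vartheta_1}\preceq\mathbb A\preceq\mathbb{XU}_{\vartheta_2}.\tag{2}$$

## III. SOUNDNESS AND COMPLETENESS FOR SATISFACTION PROBABILITIES

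**Proposition 3.1.** *Suppose the systems (1) satisfy (2), with $\mathbb A$ finite or stopping. Then, for all $x\in\mathcal W$ and all $\omega$-regular $\Psi$,*
$$V_{\vartheta_2}(x,\Psi)\le V_{\mathbb A}(\alpha(x),\Psi)\le V_{\vartheta_1}(x,\Psi).\tag{3}$$

*Proof.* Apply a policy of $\mathbb A$ to $\mathbb{XU}_{\vartheta_1}$. Given the history of cells and actions, the law of the next cell is an average of elements of $\Theta(q,a)$. This set is convex and finite dimensional, so it contains the average. These conditional laws define an environment of $\mathbb A$ with the same trace distribution. This proves the right inequality.

For the left inequality, we first show that the environment of $\mathbb A$ has $\delta$-optimal strategies, for every $\delta>0$, that depend only on the cell history and the current action.

If $\mathbb A$ is finite, let the environment choose vertices and take the product with a deterministic parity automaton for $\Psi$. This is a finite turn-based stochastic parity game, in which both players have pure positional optimal strategies [15].

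If $\mathbb A$ is stopping, let $J(h)\in\{0,1\}$ be the truth value of $\Psi$ on each cell history $h$ that ends in $\Delta$. For $h$ ending in $q\neq\Delta$, require
$$J(h)=\max_{a}\ \inf_{\mu\in\Theta(q,a)}\ \sum_{q'}\mu(q')J(hq').\tag{4}$$
This equation has a unique bounded solution by contraction. Maximizing actions make $J$ a submartingale. Nearly minimizing choices of $\mu$ make it a supermartingale, up to errors of total size $\delta$. Since $\Delta$ is reached almost surely, $J(q)=V_{\mathbb A}(q,\Psi)$ and these choices are $\delta$-optimal.

In either case the strategy uses countably many vectors $\mu$. For each of them, the Jankov–von Neumann theorem [16, Proposition 7.49] gives a universally measurable choice of an element of $\mathbb T_{\vartheta_2}(x,u)$ with image $\mu$, for the relevant pairs $(x,u)$. Use these choices against any concrete controller. The process $(\alpha(X_t),a(u_t))$ then has the law of a play of the $\delta$-optimal strategy against a randomized policy of $\mathbb A$. It satisfies $\Psi$ with probability at most $V_{\mathbb A}+\delta$. ∎

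Our negative results concern values, so they do not depend on Definition 2.1. For a union $S$ of label regions, let $\bigcirc S$ be the specification $X_1\in S$. Let $N^*\le\infty$ be the least number of classes in a partition of $\mathcal W$ into arbitrary sets such that
$$V_{\vartheta_2}(x',\bigcirc S)\le V_{\vartheta_1}(x,\bigcirc S)\quad\text{for all $S$ and all $x,x'$ in the same class.}\tag{5}$$

**Lemma 3.2.** *Any model that assigns a state to each $x\in\mathcal W$ and satisfies (2) or (3) has at least $N^*$ states. Moreover, $N^*=\infty$ if some $S$ and some sequence $(x_j)$ satisfy $V_{\vartheta_1}(x_j,\bigcirc S)\to0$ and $V_{\vartheta_2}(x_j,\bigcirc S)>0$ for all $j$.*

*Proof.* Clearly (3) implies (5). So does (2), since it gives $K_{\vartheta_1}(x,a(u))\subseteq K_{\vartheta_2}(x',u)$ for $x,x'$ in one cell. For the last claim, some class of a finite partition would contain infinitely many $x_j$. Fix one of them as $x'$ and let $x$ run through the others to contradict (5). ∎

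## IV. ROBUST COMPLETENESS IN DISCRETE TIME

### A. Sets of Cell Distributions

Fix a grid. For a random vector $Y$, let $K_\vartheta(Y)$ be the convex set of laws of $\alpha(Y+D)$ with $\|D\|_\psi\le\vartheta$, over all couplings.

**Lemma 4.1.** *For every $\psi$, every $Y$ and $0<\vartheta<\vartheta'$, some polytope lies between $K_\vartheta(Y)$ and $K_{\vartheta'}(Y)$.*

*Proof.* We use transport sets similar to those in [8]. Let $\bar K_\vartheta(Y)$ be the set of laws of random cells $Q$ with $\mathbf E\psi(\operatorname{dist}(Y,Q)/\vartheta)\le1$. Choosing a nearly closest point of $Q$ shows that
$$K_\vartheta(Y)\subseteq\bar K_\vartheta(Y)\subseteq K_{\vartheta+\delta}(Y)\qquad(\delta>0).$$

Suppose $\psi$ has type III, and put $\delta=(\vartheta'-\vartheta)/3$. Define a finitely valued $\hat Y$ as follows. On $E=\{\operatorname{dist}(Y,\mathcal W)\le t_0\vartheta'\}$, round $Y$ to within $\delta$. Off $E$, use a fixed point at distance more than $t_0\vartheta'$ from $\mathcal W$.

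Off $E$, both $Y+D$ and $\hat Y+D$ lie in $\Delta$ whenever $\|D\|_\psi\le\vartheta'$. Adding $\pm(Y-\hat Y)\mathbf 1_E$ to the perturbation therefore gives
$$K_\vartheta(Y)\subseteq\bar K_{\vartheta+\delta}(\hat Y)\subseteq K_{\vartheta+2\delta}(\hat Y)\subseteq K_{\vartheta'}(Y).$$
The second set is a polytope, because it is the projection of a set of finite joint distributions defined by linear constraints.

Suppose now that $\psi$ is finite. The set $\bar K_\vartheta(Y)$ is compact, by Prokhorov's theorem and lower semicontinuity of the cost. Any $\mu$ in it is the law of some $\alpha(Y+D)$ with $\|D\|_\psi<\vartheta'$. By convexity of $\psi$, we have $\mathbf E\psi(|D|/\vartheta')<1$.

Choose $R$ so that $E_q=\{\alpha(Y+D)=q,\ |Y|\le R\}$ has positive probability whenever $\mu(q)>0$. Any probability vector $\mu'$ close to $\mu$ is obtained by redirecting subevents of the $E_q$ to fixed points of the cells that need more mass. The displacements are bounded, so the cost increases by at most a constant times $|\mu'-\mu|_1$.

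Hence $K_{\vartheta'}(Y)$ contains a polytope that is a neighborhood of $\mu$ in the simplex. Cover $\bar K_\vartheta(Y)$ by finitely many of these polytopes and take their convex hull. ∎

**Lemma 4.2.** *Let $\psi$ have type II and let $\lambda>0$. There are $R,p_0>0$ such that $Y=f(x,u)+b(x)w$ satisfies*
$$\mathbf P[\|w\|\le R,\ Y+D\in\Delta]\ge p_0$$
*whenever $\|b(x)\|\ge\lambda$ and $\|D\|_\psi\le\vartheta_2$.*

*Proof.* For a leading right singular vector $e$ of $b(x)$, we have $\operatorname{dist}(Y,\mathcal W)\ge c\lambda|e^Tw|-C$. Type II implies $\mathbf E\psi(r|e^Tw|)=\infty$ for all $r>0$. By monotone convergence and rotational invariance, there is an $R$, independent of $(x,u)$, such that
$$F=\psi(\operatorname{dist}(Y,\mathcal W)/\vartheta_2)\,\mathbf 1_{\{\|w\|\le R\}}$$
has expectation at least $2$. Also $F\le M_R$ for a constant $M_R$.

On $\{Y+D\in\mathcal W\}$ we have $F\le\psi(|D|/\vartheta_2)$, so this event contributes at most $1$ to $\mathbf EF$. Take $p_0=1/M_R$. ∎

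### B. Construction of Robustly Complete Abstractions

**Theorem 4.3.** *For the systems (1), associate a condition on $b$ with each perturbation class as follows.*

| Case | Perturbation class | Condition on $\mathcal W$ |
|---|---|---|
| 1 | dependent, type I | none |
| 2 | dependent, type II | $b$ vanishes nowhere or everywhere |
| 3 | dependent, type III | $\operatorname{rank}b$ is constant |
| 4 | independent, any $\psi$ | $bb^T$ is constant |

*(i) Suppose the condition holds. Then for every Lipschitz $f$, every rectangular labelling and all $0\le\vartheta_1<\vartheta_2$, some abstraction satisfies (2) and (3). It is finite in Cases 1–3, and finite or stopping in Case 4. In Cases 1, 3 and 4 it has $O(\varepsilon^{-n})$ states and $O(\varepsilon^{-m})$ actions.*

*(ii) Suppose the condition fails. Then there are a constant $f$, a rectangular labelling and $\bar\vartheta>0$ such that $N^*=\infty$ for all $0\le\vartheta_1<\vartheta_2\le\bar\vartheta$.*

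*Proof.* **Step 1: Reduction.** As in [3], we spend part of the gap on each discretization. Put $\delta=\varepsilon/3$. Suppose there is $\eta>0$ such that, for every grid and every $\vartheta\le\vartheta_2$,
$$K_\vartheta(x,u)\subseteq K_{\vartheta+\delta}(x',u')\quad\text{whenever }|x-x'|\le\eta,\ |u-u'|\le\eta.\tag{6}$$
Take a grid of mesh $\eta$, points $x_q\in q$, and an $\eta$-net $Act$ of $\mathcal U$ with a nearest-point map $a(\cdot)$. Choose convex sets with
$$K_{\vartheta_1+\delta}(x_q,a)\subseteq\Theta(q,a)\subseteq K_{\vartheta_1+2\delta}(x_q,a).$$
Two applications of (6) give (2).

In Cases 1–3, Lemma 4.1 lets us choose polytopes. The same is true in Case 4 if $\Sigma=0$, since the two classes then coincide. In Case 4 with $\Sigma\ne0$, we have $\sup_y\mathbf P[y+b(x)w\in\mathcal W]<1$, so the abstraction is stopping. Proposition 3.1 gives (3). The size bounds follow whenever (6) holds with $\eta=c\delta$.

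**Step 2: Proof of (6).** Write $b=b(x)$, $b'=b(x')$, $Y=f(x,u)+bw$ and $Y'=f(x',u')+b'w$. Let $\|D\|_\psi\le\vartheta$.

*Case 1.* Take $D'=D+Y-Y'$. Then $Y'+D'=Y+D$ and $\|D'-D\|_\psi\le C\eta(1+\|w\|_\psi)$. The same choice works for any $\psi$ if $b\equiv0$.

*Case 2.* We may assume $\|b\|\ge\lambda>0$ on $\mathcal W$. Take $R,p_0$ from Lemma 4.2 and put $Z=Y+D$. Choose $R'>R$ so large that $E_1=\{\|w\|>R'\}$ has probability at most $p_0$. Choose $E_2\subseteq\{\|w\|\le R,\ Z\in\Delta\}$ with the same probability.

We exchange the outcomes on these two events by defining $Z'$ as follows.

- On $E_1$, let $Z'$ be a point of $\Delta$ within distance $\operatorname{diam}\mathcal W+1$ of $Y'$.
- On $E_2$, sample $Z'$ independently from the law of $Z$ given $E_1$, replacing any value in $\Delta$ by one fixed point of $\Delta$.
- Elsewhere, let $Z'=Z$.

Then $\alpha(Z')$ and $\alpha(Z)$ have the same law, and
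$$|Z'-Y'|\le|D|+C(1+R)\mathbf 1_{E_1\cup E_2}+C\eta(1+R').$$
Since $\psi$ is finite, $\|\mathbf 1_E\|_\psi\to0$ as $\mathbf P[E]\to0$. Choose $R'$ and then $\eta$ so that each of the last two terms has norm at most $\delta/2$.

*Case 3.* We may assume the rank is $r\ge1$. By compactness, the nonzero singular values of $b$ are at least some $\lambda>0$ on $\mathcal W$. Put $\sigma=\|b-b'\|/\lambda$, which is at most $1/2$ for small $\eta$.

Let the columns of $A\in\mathbb R^{k\times r}$ be an orthonormal basis of $(\ker b)^\perp$. Let $P'$ be the orthogonal projection onto $(\ker b')^\perp$. We can write $A=b^TF$ with $\|F\|\le1/\lambda$, so
$$\|A-P'A\|=\|(\mathrm{Id}-P')(b-b')^TF\|\le\sigma.$$
Thus the singular values of $P'A$ lie in $[1-\sigma,1]$. Since $b'$ also has rank $r$, the columns of the polar factor $A'$ of $P'A$ form an orthonormal basis of $(\ker b')^\perp$. Moreover $\|A-A'\|\le2\sigma$.

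Without changing their laws, we may therefore take
$$Y=f(x,u)+bAz,\qquad Y'=f(x',u')+b'A'z,$$
with $z$ standard Gaussian in $\mathbb R^r$. Both noise terms have Euclidean norm at least $\lambda\|z\|$. For a fixed large $R$, both $Y+D$ and $Y'+D$ thus lie in $\Delta$ when $\|z\|>R$. Put $D'=D+(Y-Y')\mathbf 1_{\{\|z\|\le R\}}$. Then $\alpha(Y'+D')=\alpha(Y+D)$ and $|D'-D|\le C\eta$.

*Case 4.* The vectors $bw$ and $b'w$ have the same law. Take $D'=D+f(x,u)-f(x',u')$.

**Step 3: Necessity.** Let $o$ be an interior point of one of the boxes forming $\mathcal W$, and let $f\equiv o$. The small closed boxes used as label regions below lie in the interior of that box.

*Case 2.* By connectedness there are $x_j\to x_*$ with $b(x_j)\ne0=b(x_*)$. Taking $D=0$ shows that $V_{\vartheta_1}(x_j,\bigcirc\Delta)\to0$. Lemma 4.2 gives $V_{\vartheta_2}(x_j,\bigcirc\Delta)>0$. Now apply Lemma 3.2.

*Case 3.* The set on which the rank is maximal is a nonempty, proper, relatively open subset of $\mathcal W$, so it is not closed. Take points $x_j$ in it converging to a point $x_*$ of smaller rank. Along a subsequence, the ranges of $b(x_j)$ converge to a subspace of the same dimension. This subspace contains an arbitrarily short vector $z\notin\operatorname{range}b(x_*)$.

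Label the box $S=\{y:|y-o-z|\le2\rho\}$, with $\rho>0$ so small that $S$ misses $o+\operatorname{range}b(x_*)$. Taking $D=0$ gives $V_{\vartheta_1}(x_j,\bigcirc S)\to0$. If $t_0\vartheta_2\le\rho$, then for all large $j$,
$$V_{\vartheta_2}(x_j,\bigcirc S)\ge\mathbf P[|b(x_j)w-z|<\rho]>0.$$
Lemma 3.2 applies again.

*Case 4.* For a closed box $S$ centered at $0$, put $F_S(x)=\mathbf P[b(x)w\in S]$. This function is continuous, because $\mathbf P[b(x)w\in\partial S]=0$. Anderson's inequality [17] states that translating a symmetric convex set cannot increase its centered Gaussian measure. Labelling $o+S$, we obtain
$$V_\vartheta\big(x,\bigcirc(o+S)^c\big)=1-F_S(x)\qquad\text{for every }\vartheta.$$
If $N^*<\infty$, then (5) shows that $F_S$ takes finitely many values, so it is constant. It thus suffices to show that $\Sigma$ is constant if $F_S$ is constant for all small $S$.

For each $x$ and $S$, the function $t\mapsto F_{tS}(x)$ is real analytic on $(0,\infty)$, as one sees by rescaling the Gaussian integral over $S\cap\operatorname{range}b(x)$. Hence $F_S$ is constant for all centered boxes. With $Z=b(x)w$, the law of $(|Z_1|,\dots,|Z_n|)$ is therefore independent of $x$. So are
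$$\mathbf EZ_i^2=\Sigma_{ii},\qquad\mathbf EZ_i^2Z_j^2=\Sigma_{ii}\Sigma_{jj}+2\Sigma_{ij}^2.$$
Each $\Sigma_{ij}$ is continuous on a connected set and has constant square, so it is constant. ∎

**Remark 4.4.** Case 1 contains the main theorem of [1]. Indeed, the class at level $\vartheta_1$ contains the point masses, and the class at level $\vartheta_2$ lies in the $\mathcal L^1$ ball. Type I is equivalent to $\psi(t)\le e^{Ct^2}$ for large $t$. Up to equivalence, the sub-Gaussian norm is thus the strongest Orlicz norm that works for every Lipschitz $b$. As in the construction in [1], the sets $\Theta(q,a)$ need not be given by entrywise intervals.

**Remark 4.5.** Case 1 uses only $\|w\|_\psi<\infty$, and Lemma 4.1 holds for every law. The conclusion therefore extends to any noise of finite $\psi$-norm. In particular, with bounded noise and bounded dependent perturbations, no rank condition is needed.

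Using one class at both levels lets the bounds close.

**Corollary 4.6.** *Under Theorem 4.3(i), fix $x$ and an $\omega$-regular $\Psi$. For $0<\varepsilon<\vartheta$, the abstractions for the levels $(\vartheta,\vartheta+\varepsilon)$ and $(\vartheta-\varepsilon,\vartheta)$ give lower and upper bounds on $V_\vartheta(x,\Psi)$. For all but countably many $\vartheta>0$, both bounds converge to it as $\varepsilon\to0$.*

*Proof.* Apply (3). The function $\vartheta\mapsto V_\vartheta(x,\Psi)$ is monotone, so it has at most countably many discontinuities. ∎

## V. ROBUST COMPLETENESS FOR SAMPLED DIFFUSIONS

Consider
$$dX_s=\big(f(X_s,u_s)+D_s\big)\,ds+b(X_s)\,dB_s,\tag{7}$$
where $f$ and $b$ are bounded and globally Lipschitz. The perturbation $D$ is progressively measurable on any filtered space for which $B$ is a Brownian motion. Labels, including membership in $\Delta$, are read at the multiples of a fixed period $\tau>0$.

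For $1\le p\le\infty$, the system $\mathbb{XU}^p_\vartheta$ has as transitions the laws of $X_\tau$ with $X_0=x$, $u_s\equiv u$ and $\big\|\sup_{s\le\tau}|D_s|\big\|_{\mathcal L^p}\le\vartheta$. These sets are convex, by randomization at time $0$.

The perturbation cannot anticipate the noise. In discrete time, this restriction requires constant covariance, by Case 4 of Theorem 4.3. We show that it does not do so here.

### A. Parabolic Estimates

In this subsection, assume $\Sigma\ge\lambda\,\mathrm{Id}$ on $\mathbb R^n$ for some $\lambda>0$. Fix an open ball $O\supset\mathcal W$ and a constant $M\ge\sup|f|+\vartheta_2$. Write
$$\mathfrak Lv=\partial_sv+\tfrac12\operatorname{tr}(\Sigma\nabla^2v).$$
Call $v$ *regular* on $[0,T]$ if it is continuous on $[0,T]\times\mathbb R^n$, of class $C^{1,2}$ for $s<T$, and bounded together with $\nabla v$. We use two known results.

**(F1)** [18, Theorem 1.2]. For any Borel drift $\beta(s,x)$ with $|\beta|\le M$, the equation $dX=\beta\,ds+b\,dB$ has a unique weak solution. Its density $\varrho(s,x,y)$ at time $s$, started from $x$, satisfies
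$$C^{-1}\le\varrho\le C,\qquad|\nabla_x\varrho|\le C\qquad(s\in[\tau/2,\tau],\ x,y\in O),$$
with $C$ independent of $\beta$.

**(F2)** (Classical semilinear theory; see [19, Section 2].) Let $H(x,\xi)$ be locally Lipschitz and uniformly Lipschitz in $\xi$, with $H(x,0)=0$. For $h\in C_c^\infty(\mathbb R^n)$, the problem $\mathfrak Lv+H(x,\nabla v)=0$, $v(T,\cdot)=h$, has a regular solution.

**Lemma 5.1.** *Let $dX=\beta_s\,ds+b(X)\,dB$ and $X_0=x\in O$, where $\beta$ is progressively measurable and $|\beta|\le M$. For $s\in[\tau/2,\tau]$, the law of $X_s$ has a density on $O$ between $C^{-1}$ and $C$.*

*Proof.* Take $0\le h\in C_c^\infty(O)$. Apply (F2) with $T=s$ and $H=\pm M|\xi|_1$, obtaining $v_\pm$. Itô's formula gives $v_-(0,x)\le\mathbf Eh(X_s)\le v_+(0,x)$. Equality is attained by the Markov drifts $\pm M\operatorname{sgn}\nabla v_\pm$, with the sign taken componentwise. Hence (F1) gives $C^{-1}\int h\le\mathbf Eh(X_s)\le C\int h$. ∎

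Define
$$I(v)=\int_{\tau/2}^\tau\int_O|\nabla v(s,y)|_1\,dy\,ds.$$
An extra drift of size $\varepsilon$ will gain a multiple of $\varepsilon I(v)$ for the environment. The next lemma bounds the effect of moving the initial state by the same quantity, with a constant that does not depend on the terminal data.

**Lemma 5.2.** *Let $v$ be regular on $[0,\tau]$, with $|\mathfrak Lv|\le M|\nabla v|_1$ and $v(\tau,\cdot)=0$ outside $\mathcal W$. Then, for $x,x'\in O$ and $\varphi\in C_c^1(O)$,*
$$\Big|\int v(\tau,y)\varphi(y)\,dy\Big|\le C\|\varphi\|_{C^1}I(v),\tag{8}$$
$$|v(0,x)-v(0,x')|\le C|x-x'|\,I(v).\tag{9}$$

*Proof.* Put $m_\varphi(s)=\int v(s,y)\varphi(y)\,dy$. Since $\Sigma$ is Lipschitz, integration by parts gives
$$m_\varphi'=\int\varphi\,\mathfrak Lv+\frac12\sum_{i,j}\int\partial_j(\Sigma_{ij}\varphi)\,\partial_iv .$$
Hence $\int_{\tau/2}^\tau|m_\varphi'|\le C\|\varphi\|_{C^1}I(v)$.

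Fix $\varphi_0$ of integral one supported in $O\setminus\mathcal W$. Then $m_{\varphi_0}(\tau)=0$, so $|m_{\varphi_0}|\le CI(v)$ on $[\tau/2,\tau]$. The Poincaré inequality $\int_O|v-m_{\varphi_0}|\le C\int_O|\nabla v|_1$ now yields
$$\int_{\tau/2}^\tau\int_O|v|\le CI(v).\tag{10}$$
Since $|m_\varphi(\tau)|\le\frac2\tau\int_{\tau/2}^\tau|m_\varphi|+\int_{\tau/2}^\tau|m_\varphi'|$, we obtain (8).

For (9), set $\beta=-(\mathfrak Lv)\operatorname{sgn}(\nabla v)/|\nabla v|_1$, with $\beta=0$ where $\nabla v=0$. Then $|\beta|\le M$, and $\mathfrak L_\beta=\mathfrak L+\beta\cdot\nabla$ annihilates $v$.

Choose $\chi\in C_c^\infty(O)$ equal to one on $\mathcal W$. Choose a smooth $\theta$ that vanishes on $[0,\tau/2]$ and has $\theta(\tau)=1$. Put $\zeta=1-\theta(s)\chi(y)$. The function $\zeta v$ equals $v$ at time $0$ and vanishes at time $\tau$. Moreover,
$$F:=\mathfrak L_\beta(\zeta v)=v\,\mathfrak L_\beta\zeta+(\nabla\zeta)^T\Sigma\nabla v$$
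is supported in $[\tau/2,\tau]\times O$. By (10), $\iint|F|\le CI(v)$. Itô's formula for the diffusion with drift $\beta$ gives
$$v(0,x)=-\int_{\tau/2}^\tau\int_O\varrho(s,x,y)F(s,y)\,dy\,ds.$$
The gradient bound in (F1) proves (9). ∎

For a given grid, let $G$ be the set of $g:\mathcal Q\to\mathbb R$ with $g(\Delta)=0$ and $\max|g|=1$.

**Proposition 5.3.** *There is $c>0$ such that every grid of mesh $\eta\le c\varepsilon$ admits a $\gamma>0$ with the following property. For each $g\in G$ and each nonempty compact $U\subseteq\mathcal U$, there are numbers $r_g(q)$ and Borel feedback laws $\kappa_g(s,y)\in U$ and $D_g(s,y)$, with $|D_g|\le\vartheta_2$, such that from every $x\in q\ne\Delta$:*

1. *under $\kappa_g$ and any perturbation bounded by $\vartheta_1$, $\ \mathbf Eg(\alpha(X_\tau))\ge r_g(q)+\gamma$;*
2. *under $D_g$ and any progressively measurable $U$-valued input, $\ \mathbf Eg(\alpha(X_\tau))\le r_g(q)-\gamma$.*

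*Proof.* Fix one $C$ valid in Lemmas 5.1 and 5.2, and set $c=1/(4C^2)$. For each cell $q\ne\Delta$, choose $x_q\in q$ and $\varphi_q\in C_c^\infty(\operatorname{Int}q)$ of integral one. Put
$$I_0=\big(C\max_q\|\varphi_q\|_{C^1}\big)^{-1},\qquad\gamma=\varepsilon I_0/(8C).$$
Choose $\chi_q\in C_c^\infty(\operatorname{Int}q)$ with values in $[0,1]$, equal to one on $\operatorname{supp}\varphi_q$, such that $\int_{\mathcal W}(1-\sum_q\chi_q)\le\gamma/C$. Set $h=\sum_qg(q)\chi_q$. By Lemma 5.1, all the processes under consideration satisfy
$$|\mathbf Eh(X_\tau)-\mathbf Eg(\alpha(X_\tau))|\le\gamma.\tag{11}$$

By (F2), there is a regular solution of
$$\mathfrak Lv+\max_{u\in U}f(y,u)\cdot\nabla v-\vartheta_1|\nabla v|_1=0,\qquad v(\tau,\cdot)=h.$$
Applying (8) to a cell with $|g(q)|=1$ gives $I:=I(v)\ge I_0$. Let $\kappa_g$ be a Borel maximizer in the equation, and let $D_g=-\vartheta_2\operatorname{sgn}\nabla v$.

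In situation 1, Itô's formula gives $\mathbf Eh(X_\tau)\ge v(0,x)$. In situation 2, Itô's formula and Lemma 5.1 give
$$\mathbf Eh(X_\tau)\le v(0,x)-\varepsilon\,\mathbf E\int_0^\tau|\nabla v(s,X_s)|_1\,ds\le v(0,x)-\varepsilon I/C.$$
By (9), $|v(0,x)-v(0,x_q)|\le\varepsilon I/(4C)$. Set $r_g(q)=v(0,x_q)-\varepsilon I/(2C)$. Both claims follow from (11) and $\varepsilon I/(4C)\ge2\gamma$. ∎

### B. Construction of Robustly Complete Abstractions

For uniformly elliptic $\Sigma$, let $V^{\mathrm c}_\vartheta$ denote the value of (7) when $|D|\le\vartheta$ and the input may be any nonanticipative Borel functional of the whole path and of an independent random seed. Solutions are understood in the weak sense. They exist by Girsanov's theorem for the feedback perturbations used below.

**Theorem 5.4.** *Let $f,b$ be bounded and Lipschitz, and let $0\le\vartheta_1<\vartheta_2$.*

*(a) For $1\le p<\infty$, some finite-state abstraction satisfies $\mathbb{XU}^p_{\vartheta_1}\preceq\mathbb A\preceq\mathbb{XU}^p_{\vartheta_2}$.*

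*(b) If $\Sigma\ge\lambda\,\mathrm{Id}$ on $\mathbb R^n$ for some $\lambda>0$, some finite abstraction satisfies $\mathbb{XU}^\infty_{\vartheta_1}\preceq\mathbb A\preceq\mathbb{XU}^\infty_{\vartheta_2}$.*

*(c) Under the assumption of (b), some finite abstraction, whose actions are feedback laws on one sampling period, satisfies*
$$V^{\mathrm c}_{\vartheta_2}(x,\Psi)\le V_{\mathbb A}(\alpha(x),\Psi)\le V^{\mathrm c}_{\vartheta_1}(x,\Psi)$$
*for all $x\in\mathcal W$ and all $\omega$-regular $\Psi$.*

*Each of these abstractions has $O(\varepsilon^{-n})$ states. Statement (b) is false if the ellipticity assumption is dropped.*

*Proof.* **Step 1: Part (a).** We verify (6) by a version of the coupling in [14]. Let $X$ solve (7) with data $(x,u,D)$. Put $\ell_s=1-s/\tau$ and solve
$$dZ_s=\ell_s^{-1}\big[b(X_s+\ell_sZ_s)-b(X_s)\big]\,dB_s,\qquad Z_0=x'-x.$$
The coefficient vanishes at $Z=0$ and is Lipschitz in $Z$, uniformly for $s<\tau$. The Burkholder–Davis–Gundy and Gronwall inequalities give $\|\sup_s|Z_s|\|_{\mathcal L^p}\le C|x-x'|$.

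The process $X'=X+\ell Z$ starts at $x'$ and ends at $X_\tau$. It solves (7) with input $u'$ and perturbation
$$D'=D+f(X,u)-f(X',u')-Z/\tau.$$
Thus (6) holds with $\eta=c\delta$. The construction in Step 1 of Theorem 4.3, with $\Theta(q,a)=K_{\vartheta_1+\delta}(x_q,a)$, gives (a).

**Step 2: Part (b).** Apply Proposition 5.3 with $U=\{a\}$ and the levels $\vartheta_1$ and $\vartheta'=\vartheta_1+\varepsilon/2$. Let $x,x'\in q$, and let $\mu$ be a probability vector within $\ell^1$ distance $\gamma$ of an element of $K_{\vartheta_1}(x,a)$. We claim that $\mu\in K_{\vartheta'}(x',a)$.

Otherwise, separation in the affine hull of the simplex gives a nonconstant $g$ with $\mu'(g)\ge\mu(g)$ for all $\mu'\in K_{\vartheta'}(x',a)$. This requires convexity but not closedness. After a shift and a positive scaling, $g\in G$. But Proposition 5.3 gives $\mu(g)\ge r_g(q)$, and also an element $\mu'$ with $\mu'(g)\le r_g(q)-\gamma$. This contradiction proves the claim.

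Cover the simplex by finitely many polytopes of $\ell^1$ diameter at most $\gamma$, all contained in it. Let $\Theta(q,a)$ be the convex hull of those that meet $\bigcup_{x\in q}K_{\vartheta_1}(x,a)$. Then
$$K_{\vartheta_1}(x,a)\subseteq\Theta(q,a)\subseteq K_{\vartheta'}(x,a)\qquad(x\in q).$$
Finally, choose a finite net $Act$ with $\sup_y|f(y,a(u))-f(y,u)|\le\varepsilon/2$ for all $u$. Adding this difference to the perturbation gives $K_{\vartheta'}(x,a(u))\subseteq K_{\vartheta_2}(x,u)$.

**Step 3: Part (c).** Apply Proposition 5.3 with $U=\mathcal U$. By Lemma 5.1, each period ends in $\Delta$ with conditional probability at least some $p_0>0$. Let $Act$ be a finite $\gamma$-net of $G$ in the maximum norm, and implement the action $g$ by $\kappa_g$. Define the polytopes
$$\Theta(q,g)=\{\mu:\ \mu(g)\ge r_g(q)+\gamma,\ \mu(\Delta)\ge p_0\}.$$
They contain all cell distributions produced from $q$ by $\kappa_g$ at level $\vartheta_1$. Let $J$ solve (4). Implementing its maximizing actions makes $J$ a submartingale along the sampled cell history. This proves the right inequality.

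For the left inequality, let $h$ end in $q\neq\Delta$. Write $J(hq')=J(h\Delta)+\rho\,g(q')$ with $\rho\ge0$ and $g\in G$. Choose $g_0\in Act$ within $\gamma$ of $g$, and let the environment use $D_{g_0}$ during the next period. For any controller, the conditional law $\nu$ of the next cell, given the entire past, satisfies
$$\nu(g)\le\nu(g_0)+\gamma\le r_{g_0}(q)\le\mu(g_0)-\gamma\le\mu(g)\qquad\text{for all }\mu\in\Theta(q,g_0).$$
By (4), $J$ is then a supermartingale. It converges almost surely to the indicator of $\Psi$, which proves the inequality.

**Step 4: A degenerate counterexample.** Take $\mathcal W=[-1,1]$, $f=0$, $b(x)=\min(|x|,1)$ and $\vartheta_1=0$. Then $V_0(x,\bigcirc\Delta)\le\mathbf EX_\tau^2\le e^\tau x^2$, which tends to $0$ as $x\downarrow0$.

For $x>0$, let $E$ be the event that the path stays above $x/2$ and ends above $1$. Without perturbation it has probability $p_x>0$, since the diffusion is nondegenerate on $[x/2,\infty)$. Until the path reaches $x/2$, any perturbation can be removed by a Girsanov transformation with kernel bounded by $2\vartheta_2/x$. The Cauchy–Schwarz inequality then gives
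$$V_{\vartheta_2}(x,\bigcirc\Delta)\ge p_x^2\exp(-4\vartheta_2^2\tau/x^2)>0.$$
By Lemma 3.2, $N^*=\infty$ for every $\vartheta_2>0$. ∎

**Remark 5.5.** Sampling of the labels matters. Suppose exit from $[-1,1]$ is monitored continuously for a Brownian motion. The unperturbed probability of surviving one period tends to zero near the boundary. At each interior point, Girsanov's theorem bounds it below uniformly over drifts of size at most $\vartheta_2$. Lemma 3.2 then rules out a finite-state abstraction valid for all initial states.

## VI. A DISCUSSION ON THE NUMBER OF STATES

**Proposition 6.1.** *For each perturbation class in Theorems 4.3 and 5.4, there are a system satisfying the corresponding assumptions and a fixed $\vartheta_1$ such that $N^*\ge c\varepsilon^{-n}$ for all small $\varepsilon$.*

*Proof.* Let $\mathcal W=[-1,1]^n$, with labels recording membership in the sets $S_i=\mathcal W\cap\{y_i\le0\}$. In discrete time take $f(x,u)=x$. In continuous time take $f=0$ and $\tau=1$. It suffices to show that points of $[1/2,1]^n$ in one class of (5) are within $C\varepsilon$ of each other.

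First consider the dependent classes with finite $\psi$, and (7) with $p<\infty$, where we put $\psi(t)=t^p$. Take $b=0$, $\vartheta_1=1/4$ and $\varepsilon<1/4$. At either level $\vartheta$, the largest probability of moving $x\in[1/2,1]^n$ into $S_i$ is $1/\psi(x_i/\vartheta)$. Since $\psi$ is strictly increasing on $(1,\infty)$, condition (5) for $\bigcirc S_i^c$ gives $x_i'\le(1+4\varepsilon)x_i$. By symmetry, $|x-x'|\le4\varepsilon$.

For the remaining classes, take $b=\mathrm{Id}$ and $\vartheta_1=0$. A perturbation of size $\varepsilon$ changes the probability of a box by at most $C\varepsilon$. For bounded perturbations, only a boundary layer of width $C\varepsilon$ is affected. For independent ones, the probability is Lipschitz in the mean and $\mathbf E|D|\le\varepsilon$.

By (5), the ratio $\mathbf P[x+w\in S_i]/\mathbf P[x+w\in\mathcal W]$ therefore varies by at most $C\varepsilon$ on each class. This ratio depends only on $x_i$. Its derivative is the covariance of $y$ and $\mathbf 1_{\{y\le0\}}$ under $\mathcal N(x_i,1)$ conditioned on $[-1,1]$. That covariance is continuous and strictly negative, so $|x-x'|\le C\varepsilon$. ∎

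## VII. CONCLUSION

For Lipschitz systems with Gaussian noise in discrete time, we determined when each Orlicz class supports robust completeness with the same perturbations at both levels. The sub-Gaussian norm is the strongest that works for all noise coefficients. Narrower classes require a condition on the zeros, rank or covariance of $b$. For sampled uniformly elliptic diffusions, bounded drift perturbations already suffice.

Our results concern existence and the number of states. We have not bounded the running time of the constructions, the number of feedback laws in Theorem 5.4(c), or the number of states for type II norms. It also remains open which degenerate diffusions admit robust completeness under bounded drift perturbations.
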